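# A short derivation of the optimality system for an oblique derivative problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Wachsmuth and Wachsmuth on boundary control of an elliptic equation with a regular oblique derivative condition. The domain is bounded and of class $C^{1,1}$. The principal and boundary coefficients are Lipschitz, and the zeroth-order coefficients are nonnegative and do not both vanish. A single truncation shows that the state and adjoint equations are well posed, which yields optimal controls and first-order conditions. The product rule on the boundary then turns the adjoint equation into a second oblique derivative problem. The adjoint state solves it in $H^2$ if the convection coefficients and the surface divergence of the tangential field are Lipschitz and the derivative of the objective lies in $L^2$. One sign in the published adjoint boundary condition is corrected.

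**MSC:** 49K20, 35J25

**Keywords:** oblique derivative, boundary control, adjoint equation, truncation, elliptic regularity.

## 1 Introduction

This note concerns the boundary value problem

$$
Ly:=-\partial_j(a_{ij}\partial_i y)+a_i\partial_i y+a_0y=f\quad\text{in }\Omega, \tag{1.1a}
$$

$$
By:=b_i\partial_i y+b_0y=g\quad\text{on }\Gamma=\partial\Omega, \tag{1.1b}
$$

in which $g$ serves as a control. The hypotheses on the data are listed in Section 1.2.

The vector $b$ may deviate from the co-normal direction, so Green's formula leaves a tangential derivative on $\Gamma$. Because of this term, the bilinear form of (1.1) is in general neither symmetric nor coercive. Its solvability requires an argument, and so does the identification of the transposed problem.

The theory of (1.1) is presented in Grisvard [1985] and Troianiello [1987], and that of boundary control in Tröltzsch [2010]. Wachsmuth and Wachsmuth [2014], cited below as [WW], combined the two. Their main result, Theorems 4.1–4.4 of [WW], consists of the existence of optimal controls, necessary optimality conditions and, for smoother data, the $H^2$-regularity and strong form of the adjoint equation. They quote solvability from the weak maximum principle and regularity from Troianiello's book. To reach the strong form, they transpose volume integrals containing an auxiliary matrix and an auxiliary vector field. They then eliminate the matrix by a computation involving its second derivatives and the curvature of $\Gamma$.

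We prove these results, together with the solvability and regularity statements on which they rest. Two observations shorten the argument.

* If the tangential term is transposed *on the boundary*, only the product rule is needed. The adjoint equation is then of the same type as the state equation, and one lemma gives regularity and the strong form for both. The elimination computation and the $C^{1,1}$ extension of the auxiliary matrix disappear.
* If $b_0$ is kept on the boundary, no auxiliary vector field is needed, and the form is coercive up to a convection term. Testing the *adjoint* equation with one truncation then replaces the maximum principle.

As printed, the boundary condition (4.6b) of [WW] has the wrong sign in front of the surface divergence. We prove the corrected formula, and Example 4.4 shows that the printed one fails. Apart from this correction, Theorems 4.1–4.3 below contain Theorems 4.1–4.4 of [WW], and the regularity result needs less smoothness.

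The individual tools are known. Representing the tangential term by an antisymmetric matrix is the device of [Troianiello, 1987, proof of Lem. 3.18]. Formula (1.8) below appears in the first proof of [WW, Lem. 2.3], and the case $y=v$ of (1.9) is used in [WW, Sect. 3] to study coercivity. Droniou et al. [2019] also treat the tangential term as advection along $\Gamma$. For smooth data, the reversal of the tangential direction in the adjoint problem is classical, see Miranda [1970]. The truncation argument comes from noncoercive Dirichlet problems, see Boccardo [2009], and noncoercive Neumann problems are studied in Droniou and Vázquez [2009]. The difference quotient method is due to Nirenberg [1955]. Our contribution is the shorter route obtained by combining these tools.

Section 2 treats solvability, Section 3 regularity, and Section 4 the control problem.

### 1.1 Notation

Repeated indices are summed from $1$ to $N$, and $\nu$ is the outer unit normal. We write $|E|$ for the Lebesgue measure of a set $E$. The space $H^{1/2}(\Gamma)$ consists of the traces of $H^1(\Omega)$, with the quotient norm. Lipschitz functions on $\Gamma$ have Lipschitz extensions to $\bar\Omega$, and these are multipliers on $H^1(\Omega)$. Hence Lipschitz functions are multipliers on $H^{1/2}(\Gamma)$.

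We freely use the Lax–Milgram lemma, the Fredholm alternative and the basic properties of Sobolev spaces. The latter include the density of $C^\infty(\bar\Omega)$ in $H^1(\Omega)$, the chain rule for truncations, and the compactness of the embedding $H^1(\Omega)\to L^2(\Omega)$ and of the trace $H^1(\Omega)\to L^2(\Gamma)$. No solvability or regularity theorem for elliptic equations is quoted.

### 1.2 Standing assumptions

The hypotheses are those of [WW]. The domain $\Omega\subset\mathbb R^N$ is bounded, connected and of class $C^{1,1}$. We assume $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$, $a_i,a_0\in L^\infty(\Omega)$ and $b_i,b_0\in C^{0,1}(\Gamma)$. There are constants $\underline a,\underline b>0$ with

$$
a_{ij}\xi_i\xi_j\ge\underline a\,|\xi|^2\quad\text{in }\Omega\text{ for all }\xi\in\mathbb R^N,\qquad b_i\nu_i\ge\underline b\quad\text{on }\Gamma. \tag{1.2}
$$

The zeroth-order coefficients satisfy

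$$
a_0\ge0,\qquad b_0\ge0,\qquad \int_\Omega a_0\,dx+\int_\Gamma b_0\,ds>0. \tag{1.3}
$$

### 1.3 Preliminary result: Tangential derivatives on the boundary

On $\Gamma$, put

$$
\theta=\frac{a_{ij}\nu_i\nu_j}{b_k\nu_k},\qquad \tau_i=\theta b_i-a_{ij}\nu_j. \tag{1.4}
$$

These functions are Lipschitz, $\theta$ has a positive lower bound, and $\tau_i\nu_i=0$.

We recall the surface divergence of the tangential field $\tau$. In a local $C^{1,1}$ parametrization of $\Gamma$, let $\omega$ be the surface density and let $t_1,\dots,t_{N-1}$ be the components of $\tau$ in the coordinate basis. They are Lipschitz, so

$$
\operatorname{div}_\Gamma\tau=\omega^{-1}\sum_{k<N}\partial_k(\omega t_k) \tag{1.5}
$$

is bounded. A partition of unity and integration by parts in the charts give the divergence theorem

$$
\int_\Gamma\tau_i\partial_i\phi\,ds=-\int_\Gamma(\operatorname{div}_\Gamma\tau)\,\phi\,ds\qquad\text{for all }\phi\in C^\infty(\bar\Omega). \tag{1.6}
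$$

Fix Lipschitz extensions of $\tau$ and $\nu$ to $\bar\Omega$. Define $W_{ij}=\tau_i\nu_j-\tau_j\nu_i$ and

$$
T(y,v)=\int_\Omega\partial_i y\,\partial_j(W_{ij}v)\,dx. \tag{1.7}
$$

This bilinear form is bounded on $H^1(\Omega)\times H^1(\Omega)$.

**Lemma 1.1.** *For every $v\in H^1(\Omega)$,*

$$
T(y,v)=\int_\Gamma(\tau_i\partial_i y)\,v\,ds\qquad\text{if }y\in H^2(\Omega), \tag{1.8}
$$

$$
T(y,v)+T(v,y)=-\int_\Gamma(\operatorname{div}_\Gamma\tau)\,yv\,ds\qquad\text{if }y\in H^1(\Omega). \tag{1.9}
$$

*Proof.* Integrate by parts in (1.7). The volume term vanishes because $W$ is antisymmetric and the Hessian of $y$ is symmetric. Since $W_{ij}\nu_j=\tau_i$ on $\Gamma$, we obtain (1.8).

For smooth $y$ and $v$, the left-hand side of (1.9) therefore equals $\int_\Gamma\tau_i\partial_i(yv)\,ds$, and (1.6) applies. Both sides of (1.9) are continuous on $H^1(\Omega)\times H^1(\Omega)$, so the general case follows by density. ∎

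## 2 The state equation

We use the tangential term with both signs and set

$$
e_\pm(z,v)=\int_\Omega a_{ij}\partial_i z\,\partial_j v\,dx\pm T(z,v).
$$

For $z\in H^2(\Omega)$ and $v\in H^1(\Omega)$, Green's formula and (1.8) give

$$
e_\pm(z,v)=-\int_\Omega\partial_j(a_{ij}\partial_i z)\,v\,dx+\int_\Gamma(a_{ij}\nu_j\pm\tau_i)\,\partial_i z\,v\,ds. \tag{2.1}
$$

The bilinear form of (1.1) is

$$
a(y,v)=e_+(y,v)+\int_\Omega(a_i\partial_i y+a_0y)\,v\,dx+\int_\Gamma\theta b_0\,yv\,ds. \tag{2.2}
$$

Indeed, (1.4) and (2.1) show that

$$
a(y,v)=\int_\Omega(Ly)\,v\,dx+\int_\Gamma\theta\,(By)\,v\,ds\qquad\text{for }y\in H^2(\Omega),\ v\in H^1(\Omega).
$$

By density, only one bounded form on $H^1(\Omega)\times H^1(\Omega)$ satisfies this identity. So $a$ does not depend on the extensions chosen, and it is the form used in [WW].

Given $f\in H^1(\Omega)'$ and $g\in H^{1/2}(\Gamma)'$, a *weak solution* of (1.1) is a function $y\in H^1(\Omega)$ with $a(y,v)=\langle f,v\rangle+\langle g,\theta v\rangle$ for all $v\in H^1(\Omega)$. The next theorem provides such solutions, and also the adjoint state.

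**Theorem 2.1.** *The operators $y\mapsto a(y,\cdot)$ and $p\mapsto a(\cdot,p)$ are isomorphisms from $H^1(\Omega)$ onto $H^1(\Omega)'$.*

*Proof.* Expanding (1.7), we write

$$
a(y,v)=c(y,v)+\int_\Omega d_i\,\partial_i y\,v\,dx,
$$

where $d_i=a_i+\partial_jW_{ij}\in L^\infty(\Omega)$ and

$$
c(y,v)=\int_\Omega\big[(a_{ij}+W_{ij})\,\partial_i y\,\partial_j v+a_0\,yv\big]\,dx+\int_\Gamma\theta b_0\,yv\,ds .
$$

The antisymmetric matrix $W$ does not contribute to $c(v,v)$. Hence $c(v,v)\ge\kappa\|v\|_{H^1(\Omega)}^2$ for some $\kappa>0$. Otherwise (1.2) and the compact embedding would produce a nonzero constant $v$ with $c(v,v)=0$, contrary to (1.3).

The term containing $d$ defines a compact operator from $H^1(\Omega)$ to $H^1(\Omega)'$, because it factors through $L^2(\Omega)$. The two operators in the theorem are adjoint to each other. By the Lax–Milgram lemma and the Fredholm alternative, it suffices to show that the second one is injective.

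Let $a(\cdot,p)=0$. For $\varepsilon>0$, set

$$
v=\max\{-\varepsilon,\min\{p,\varepsilon\}\},\qquad E_\varepsilon=\{x\in\Omega:0<|p(x)|<\varepsilon\}.
$$

Almost everywhere, $\nabla v=\nabla p$ on $E_\varepsilon$ and $\nabla v=0$ elsewhere. Moreover, $v^2\le vp$ in $\Omega$ and, since truncation commutes with the trace, on $\Gamma$. Therefore

$$
\kappa\|v\|_{H^1(\Omega)}^2\le c(v,v)\le c(v,p)=-\int_{E_\varepsilon}d_i\,\partial_i v\,p\,dx
\le\varepsilon\,\|d\|_{L^\infty(\Omega)}\,|E_\varepsilon|^{1/2}\,\|v\|_{H^1(\Omega)} .
$$

Since $|v|=\varepsilon$ wherever $|p|\ge\varepsilon$, it follows that

$$
\big|\{|p|\ge\varepsilon\}\big|\le\varepsilon^{-2}\|v\|_{L^2(\Omega)}^2\le\kappa^{-2}\|d\|_{L^\infty(\Omega)}^2\,|E_\varepsilon| .
$$

As $\varepsilon\downarrow0$, the sets $E_\varepsilon$ decrease to the empty set, while the left-hand side tends to $|\{p\ne0\}|$. Thus $p=0$. ∎

## 3 Regularity of weak solutions

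The first lemma is the classical $H^2$-regularity of co-normal problems. We include Nirenberg's proof to show that the coefficient matrix need not be symmetric.

**Lemma 3.1.** *Let $m_{ij}\in C^{0,1}(\bar\Omega)$ satisfy $m_{ij}\xi_i\xi_j\ge\lambda|\xi|^2$ with $\lambda>0$. Let $F\in L^2(\Omega)$ and $G_j\in H^1(\Omega)$. If $z\in H^1(\Omega)$ and*

$$
\int_\Omega m_{ij}\partial_i z\,\partial_j v\,dx=\int_\Omega(Fv+G_j\partial_j v)\,dx\qquad\text{for all }v\in H^1(\Omega), \tag{3.1}
$$

*then $z\in H^2(\Omega)$.*

*Proof.* For a smooth cut-off function $\zeta$, the product $\zeta z$ satisfies (3.1) with the data

$$
\zeta F+(G_j-m_{ij}\partial_i z)\,\partial_j\zeta\in L^2(\Omega),\qquad \zeta G_j+z\,m_{ij}\partial_i\zeta\in H^1(\Omega).
$$

A $C^{1,1}$ change of variables has a Lipschitz Jacobian matrix, so it preserves the hypotheses and the conclusion. By a partition of unity, we may thus replace $\Omega$ by a half ball $\{|x|<1,\ x_N>0\}$, with $z$, $F$ and $G$ vanishing near the curved part of its boundary. Interior pieces are brought into this position by a dilation and a translation.

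Fix $k<N$ and let $D_hw=(w(\cdot+he_k)-w)/h$, where $e_k$ is the $k$-th unit vector and $h$ is small. Test (3.1) with $-D_{-h}D_hz$. We use summation by parts, the bound $\|D_hw\|\le\|\partial_kw\|$ in the $L^2$-norm, and

$$
D_h(m_{ij}\partial_i z)=m_{ij}(\cdot+he_k)\,\partial_iD_hz+(D_hm_{ij})\,\partial_i z .
$$

This gives

$$
\lambda\|\nabla D_hz\|^2\le C\big(\|\nabla z\|+\|F\|+\|\nabla G\|\big)\,\|\nabla D_hz\|
$$

with $C$ independent of $h$. Hence $\partial_k\nabla z\in L^2$ for every $k<N$.

In the distributional equation $\partial_j(m_{ij}\partial_i z)=\partial_jG_j-F$, all terms other than $\partial_N(m_{NN}\partial_Nz)$ are now known to be in $L^2$. So $m_{NN}\partial_Nz\in H^1$. Division by the Lipschitz function $m_{NN}\ge\lambda$ gives $\partial_Nz\in H^1$. ∎

**Lemma 3.2.** *Fix one of the two signs. Let $f\in L^2(\Omega)$, $g\in L^2(\Gamma)$ and $z\in H^1(\Omega)$ satisfy*

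$$
e_\pm(z,v)=\int_\Omega fv\,dx+\int_\Gamma gv\,ds\qquad\text{for all }v\in H^1(\Omega). \tag{3.2}
$$

*Then $z\in H^2(\Omega)$ if and only if $g\in H^{1/2}(\Gamma)$. In this case,*

$$
-\partial_j(a_{ij}\partial_i z)=f\quad\text{in }\Omega,\qquad(a_{ij}\nu_j\pm\tau_i)\,\partial_i z=g\quad\text{on }\Gamma. \tag{3.3}
$$

*Proof.* If $g\in H^{1/2}(\Gamma)$, extend it to a function in $H^1(\Omega)$ and put $G_j=g\nu_j$. Then $\int_\Gamma gv\,ds=\int_\Omega\partial_j(G_jv)\,dx$. So (3.2) is (3.1) with

$$
m_{ij}=a_{ij}\pm W_{ij},\qquad F=f+\partial_jG_j\mp(\partial_jW_{ij})\,\partial_i z,
$$

and Lemma 3.1 gives $z\in H^2(\Omega)$.

If $z\in H^2(\Omega)$, compare (3.2) with (2.1), first for $v\in C_c^\infty(\Omega)$ and then for all $v\in H^1(\Omega)$. This yields (3.3), and the second equation in (3.3) shows that $g\in H^{1/2}(\Gamma)$. ∎

**Remark 3.3.** For $f\in L^2(\Omega)$ and $g\in H^{1/2}(\Gamma)$, the weak solution $y$ of (1.1) lies in $H^2(\Omega)$ and satisfies (1.1) almost everywhere. To see this, apply Lemma 3.2 with the plus sign and the data $f-a_i\partial_i y-a_0y$ and $\theta(g-b_0y)$.

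## 4 The optimal control problem

Let $j:H^1(\Omega)\to\mathbb R$ be Fréchet differentiable, let $\alpha>0$, and let $u_a,u_b\in L^2(\Gamma)$ with $u_a\le u_b$. The task is to minimize

$$
J(y,u)=j(y)+\frac\alpha2\|u\|_{L^2(\Gamma)}^2 \tag{4.1}
$$

over $H^1(\Omega)\times L^2(\Gamma)$, subject to

$$
a(y,v)=\int_\Gamma\theta uv\,ds\qquad\text{for all }v\in H^1(\Omega), \tag{4.2}
$$

$$
u\in U_{ad}=\{w\in L^2(\Gamma):u_a\le w\le u_b\text{ a.e. on }\Gamma\}. \tag{4.3}
$$

By Theorem 2.1, equation (4.2) defines a bounded linear operator $S:L^2(\Gamma)\to H^1(\Omega)$, $u\mapsto y$. It is compact, because the map from $u$ to the right-hand side of (4.2) is the adjoint of the compact operator $v\mapsto\theta v|_\Gamma$.

The first two proofs follow the usual pattern, cf. Tröltzsch [2010].

**Theorem 4.1.** *Problem (4.1)–(4.3) has a global minimizer.*

*Proof.* The set $U_{ad}$ is nonempty, bounded, closed and convex. Hence there is a minimizing sequence of controls $u_n$ that converges weakly to some $\bar u\in U_{ad}$. Then $Su_n\to S\bar u$ in $H^1(\Omega)$. Since $j$ is continuous and the norm is weakly lower semicontinuous, $J(S\bar u,\bar u)\le\liminf J(Su_n,u_n)$. ∎

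**Theorem 4.2.** *For every local minimizer $(\bar y,\bar u)$ of (4.1)–(4.3), the adjoint equation*

$$
a(v,\bar p)=j'(\bar y)v\qquad\text{for all }v\in H^1(\Omega) \tag{4.4}
$$

*has exactly one solution $\bar p\in H^1(\Omega)$, and*

$$
(\alpha\bar u+\theta\bar p,\;u-\bar u)_{L^2(\Gamma)}\ge0\qquad\text{for all }u\in U_{ad}. \tag{4.5}
$$

*Proof.* Theorem 2.1 gives $\bar p$. Let $u\in U_{ad}$ and $h=u-\bar u$. The pair $(\bar y+tSh,\bar u+th)$ is feasible for $t\in[0,1]$, so differentiation at $t=0$ gives

$$
j'(\bar y)Sh+\alpha(\bar u,h)_{L^2(\Gamma)}\ge0 .
$$

By (4.4) and (4.2), the first term equals $a(Sh,\bar p)=(\theta\bar p,h)_{L^2(\Gamma)}$. ∎

It remains to identify (4.4) as a boundary value problem. Regularity and the strong form come from the same step.

**Theorem 4.3.** *In addition to the standing assumptions, let $a_i\in C^{0,1}(\bar\Omega)$ and $j'(\bar y)\in L^2(\Omega)$. Then the solution $\bar p$ of (4.4) belongs to $H^2(\Omega)$ if and only if*

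$$
(\operatorname{div}_\Gamma\tau)\,\bar p\in H^{1/2}(\Gamma). \tag{4.6}
$$

*In this case,*

$$
-\partial_i(a_{ij}\partial_j\bar p)-\partial_i(a_i\bar p)+a_0\bar p=j'(\bar y)\quad\text{in }\Omega, \tag{4.7a}
$$

$$
(2\nu_ia_{ij}-\theta b_j)\,\partial_j\bar p+\big(a_i\nu_i+\theta b_0-\operatorname{div}_\Gamma\tau\big)\,\bar p=0\quad\text{on }\Gamma. \tag{4.7b}
$$

*Condition (4.6) holds whenever $\operatorname{div}_\Gamma\tau$ is Lipschitz. In particular, it holds under the hypotheses of [WW, Thms. 4.3 and 4.4], that is, if $\Gamma$ is of class $C^{2,1}$, $a_{ij}\in C^{1,1}(\bar\Omega)$ and $b_i\in C^{1,1}(\Gamma)$.*

*Proof.* The symmetry of $a_{ij}$ and (1.9) give

$$
e_+(v,\bar p)=e_-(\bar p,v)-\int_\Gamma(\operatorname{div}_\Gamma\tau)\,\bar pv\,ds .
$$

Insert this into (2.2) and integrate the term $a_i\bar p\,\partial_i v$ by parts. Then (4.4) becomes

$$
e_-(\bar p,v)=\int_\Omega\big[j'(\bar y)+\partial_i(a_i\bar p)-a_0\bar p\big]v\,dx+\int_\Gamma\big[\operatorname{div}_\Gamma\tau-a_i\nu_i-\theta b_0\big]\bar p\,v\,ds .
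$$

This is (3.2) with the minus sign and with data in $L^2(\Omega)$ and $L^2(\Gamma)$. Since $a_i\nu_i+\theta b_0$ is Lipschitz, the boundary datum lies in $H^{1/2}(\Gamma)$ exactly when (4.6) holds. Lemma 3.2 now gives the equivalence. It also gives (4.7), because $a_{ij}\nu_j-\tau_i=2a_{ij}\nu_j-\theta b_i$.

If $\operatorname{div}_\Gamma\tau$ is Lipschitz, it is a multiplier on $H^{1/2}(\Gamma)$, so (4.6) holds. Under the hypotheses of [WW], the functions $\nu$, $\theta$ and $\tau$ are of class $C^{1,1}$. So are $\omega$ and $t_k$ in a $C^{2,1}$ chart, and (1.5) shows that $\operatorname{div}_\Gamma\tau$ is Lipschitz. ∎

In [WW, (4.6b)], the surface divergence appears with a plus sign. The cause is a step near the end of their proof, where $\nu^\top(\alpha-\alpha^\top)$, with $\alpha$ their auxiliary matrix, is replaced by $\tau$. By their equation (2.5) and antisymmetry, it equals $-\tau$. The following example confirms the sign in (4.7b) by direct computation.

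**Example 4.4.** Let $\Omega$ be the unit disc in $\mathbb R^2$, and let $\varphi$ be the polar angle. Take

$$
Ly=-\Delta y+y,\qquad By=\partial_\nu y+\cos\varphi\;\partial_\varphi y .
$$

Then $\theta=1$, $\tau=x_1(-x_2,x_1)$ and $\operatorname{div}_\Gamma\tau=-\sin\varphi$. Put

$$
p=1+\tfrac12x_2(1-|x|^2),\qquad j(y)=\int_\Omega(-\Delta p+p)\,y\,dx .
$$

On $\Gamma$ we have $p=1$ and $\partial_\nu p=-\sin\varphi$. For smooth $v$, Green's formula and (1.8) give

$$
a(v,p)-j(v)=\int_0^{2\pi}\big(-v\sin\varphi+\cos\varphi\;\partial_\varphi v\big)\,d\varphi=\int_0^{2\pi}\partial_\varphi(v\cos\varphi)\,d\varphi=0 .
$$

Since $j$ is linear, $p$ is therefore the adjoint state at every minimizer. All data are smooth. The left-hand side of (4.7b) equals $-\sin\varphi+\sin\varphi=0$. With the opposite sign in front of $\operatorname{div}_\Gamma\tau$, it would equal $-2\sin\varphi$.
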